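# Price-independent location of the kinks of the value function of a pumped hydroelectric cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the value function of a cascade of dams, with finite reservoirs and possibly pumps, can fail to be differentiable in the water levels. We assume concave piecewise affine production, deterministic real-analytic inflows, and the existence of one trajectory that never touches the reservoir bounds. Prices are nonnegative continuous semimartingales in a Brownian filtration, subject to an integrability condition. We prove that, in the interior of the domain, all kinks lie on an explicit countable family of hyperplanes that does not depend on the prices. For one or two dams, finitely many hyperplanes suffice. For three dams facing different prices, the kinks can be dense in an open set.

## 1. Introduction

Hydroelectric reservoirs are operated by comparing the electricity price with the *water value*, the derivative of the optimal expected revenue with respect to the stored volume. The revenue is concave in the water levels but need not be differentiable. At a kink, the water value is not uniquely defined.

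Picarelli and Vargiolu [12] model plants with one or two reservoirs as state-constrained stochastic control problems. In their single dam test without controllability, the slope of the computed value function drops near the level $0.2$. This happens at the same place for a geometric Brownian price and for a mean-reverting one. We ask whether this is a general fact: *can the possible kinks be located without knowing the price?*

The closest results concern a single stock. Horsley and Wrobel [10, 11] prove that the water value of one plant is unique when the price is deterministic, periodic and continuous. For swing options, Bender and Dokuchaev [2] prove continuous differentiability in the remaining volume between its two extreme values, for cash flows that are left-continuous in expectation. Their model has no inflow and only a total volume constraint; see [1] for viscosity solutions of such problems.

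Several stocks have been treated in discrete time. Forcier, Gaubert and Leclère [7] show that linear programs with stagewise independent random costs have value functions that are affine on the cells of a complex independent of the cost distribution. Girard [8] obtains related rigidity results for deterministic storage. Such subdivisions depend on the time grid, and already for one dam every grid time can create a kink (Remark 2.1). We know of no result locating the kinks for coupled reservoirs with random prices in continuous time.

Under the assumptions of Section 2, we show that a kink requires a resonance. The water in some consecutive reservoirs, plus their net inflow up to the horizon at extreme or breakpoint flows, must belong to a finitely generated group $\Gamma\subset\mathbb R$ determined by the hydraulic data. For at most two dams, $\Gamma$ can be replaced by an explicit finite set, so the value function is piecewise $C^1$ in the levels. For three dams with different prices no finite set suffices in general. We leave open whether one suffices for three or more dams with a common price.

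The proof follows the difference of two water values along an optimal trajectory. It uses two classical ideas: costates jump only at tangential contacts with a constraint [9], and the Azéma–Yor balayage formula [13, Chapter VI, §4]. The new step is an arithmetic colouring of the excursions of this difference, which cancels the constraint multipliers.

Section 2 sets up the model and Section 3 constructs water values. Section 4 compares two of them and treats one dam. The main theorems are in Sections 5 and 6. Section 7 determines the kinks in the test case of [12].

## 2. Formulation of the problem and main assumptions

Fix $0\le t<T$ and let $(\mathcal F_s)$ be the augmented filtration of a Brownian motion started at time $t$. Thus $\mathcal F_t$ is trivial, martingales are continuous, and optional processes are predictable. The levels of the $n$ reservoirs satisfy
$$dY_i=(\beta_i(s)+u_{i-1}(s)-u_i(s))\,ds,\qquad Y(t)=y,\qquad u_0=0 .$$
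A control is a progressively measurable process $u$, with $u_i$ taking values in a nondegenerate compact interval $I_i$. It is admissible if $Y$ stays in $K=\prod_i[0,\bar y_i]$ a.s. We set
$$V(t,y)=\sup_{u\text{ admissible}}J(u),\qquad J(u)=\mathbb E\int_t^T\sum_{i=1}^nX_i(s)\,\kappa_i(u_i(s))\,ds .$$
The following assumptions hold throughout.

- **(A1)** Each $\kappa_i:I_i\to\mathbb R$ is concave and piecewise affine.
- **(A2)** Each price $X_i$ is a nonnegative continuous semimartingale. The variable $\Theta=1+\sum_i(\sup_sX_i(s)+\mathrm{TV}_i)$ is integrable, where $\mathrm{TV}_i$ is the total variation of the finite variation part of $X_i$.
- **(A3)** Each $\beta_i$ is real analytic on a neighbourhood of $[0,T]$.
- **(A4)** For some $\eta>0$, some deterministic trajectory satisfies $\eta\le Y_i\le\bar y_i-\eta$ on $[0,T]$ for all $i$.

The two dam model of [12] has $\kappa_1(u)=\min(u,\gamma u)$, $\kappa_2(u)=u$ and a common diffusion price, which satisfies (A2). Assumption (A4) concerns a single trajectory and does not require controllability. All the numerical tests of [12] satisfy (A3) and (A4).

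Let $\mathcal D_s$ be the compact convex set of levels from which an admissible control exists at time $s$. On $\mathcal D_t$ the function $V(t,\cdot)$ is finite and concave, and optimal controls exist by weak compactness. A *kink* is a point of $\operatorname{int}\mathcal D_t$ at which $V(t,\cdot)$ has more than one supergradient.

Let $A_i$ consist of the endpoints of $I_i$ and the breakpoints of $\kappa_i$, and put $A_0=I_0=\{0\}$. For $0\le i<j\le n$ define
$$G_{ij}=\{\beta_{i+1}+\dots+\beta_j+a-a':\ a\in A_i,\ a'\in A_j\},\qquad C_{ij}=\Big\{\sum_{i<k\le j}\epsilon_k\bar y_k:\ \epsilon_k\in\{0,1\}\Big\},$$
$$\Lambda=\Big\{c+\int_s^Tg:\ i<j,\ c\in C_{ij},\ g\in G_{ij},\ s\in[0,T]\text{ with }g(s)=0\text{ or }s=T\Big\}.$$
By (A3), $\Lambda$ is finite. Let $\Gamma$ be the additive group it generates. For $\Sigma\subset\mathbb R$, call $y$ *$\Sigma$-resonant* if
$$y_{i+1}+\dots+y_j+\int_t^Tg\in\Sigma\qquad\text{for some }i<j\text{ and }g\in G_{ij}.$$
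None of these definitions involves the prices.

**Remark 2.1.** Continuity of the prices matters. Take one dam with $\beta=0$, $I=[0,1]$, $\kappa(u)=u$ and $\bar y=T=1$. If the price drops from $2$ to $1$ at time $s$, then $V(0,y)=y+\min(y,s)$. So every interior level is a kink for some discontinuous price.

In the proofs we take $t=0$. Let $L$ be the largest length of the intervals $I_i$. We use the coordinates
$$R_i(s)=\sum_{k\le i}\big(Y_k(s)+S_k(s)\big),\qquad S_k(s)=\int_s^T\beta_k,\qquad R_0=0 .$$
Then $\dot R_i=-u_i$, and the constraints read
$$S_i\le R_i-R_{i-1}\le S_i+\bar y_i.\tag{1}$$
A path is *feasible* if it satisfies (1) and $-\dot R_i\in I_i$. We write $\mathcal D_s$ in either system of coordinates, and $R^\circ$ for the path given by (A4).

## 3. Water values without controllability assumptions

We first bound the gain from violating the constraints. The estimates are in the spirit of neighbouring feasible trajectory theorems [3], but use the order structure of (1) in place of an inward pointing condition. Let $\kappa_i'$ be the right derivative of $\kappa_i$, replaced by the left derivative at $\max I_i$.

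**Lemma 3.1.** *From every $\zeta\in\mathcal D_s$ there is a feasible path $\bar R$ on $[s,T]$, Borel in $\zeta$, such that the number of jumps of $\kappa_i'(-\dot{\bar R}_i)$ is bounded uniformly in $i,s,\zeta$.*

*Proof.* Feasibility is a family of inequalities $R(b)-R(a)\le w(a,b)$ between points of $\{0,\dots,n\}\times[s,T]$. Rate inequalities join two times at one dam. Storage inequalities join neighbouring dams at one time.

Let $\bar R(b)$ be the infimum of $\zeta_j+\sum w$ over finite chains from some $(j,s)$ to $b$, with $\zeta_0=0$. It dominates every feasible path from $\zeta$, satisfies all the inequalities, and equals $\zeta$ at time $s$.

The slack of $R^\circ$ is nonnegative in every inequality and at least $\eta$ in storage inequalities. A chain with $m$ storage steps therefore has value at least $m\eta-C$, whereas $\bar R\le C$. Consecutive rate steps can be merged, so chains of bounded length suffice.

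By (A3), $\bar R$ is then a globally subanalytic function of $s$, $\zeta$ and time, and so is its right time derivative. The fibres of a globally subanalytic set have a uniformly bounded number of connected components [6], which gives the claim. ∎

Write $J_s(R)$ for the expected payoff of a path on $[s,T]$.

**Lemma 3.2.** *Let $\hat R$ be an adapted feasible path on $[s,T]$ and let $\zeta\in\mathcal D_s$ be $\mathcal F_s$-measurable. There is an adapted feasible path $R$ from $\zeta$ with*
$$J_s(\hat R)\le J_s(R)+C\,\mathbb E\big[\Theta\,|\zeta-\hat R(s)|_\infty\big].$$

*Proof.* Put $\delta=|\zeta-\hat R(s)|_\infty$ and $R_i=\operatorname{median}(\hat R_i-\delta,\ \bar R_i,\ \hat R_i+\delta)$. The median is monotone and commutes with adding constants, so it preserves difference inequalities. Hence $R$ is feasible and starts at $\zeta$.

Let $e=R-\hat R$ and $\sigma_i=\kappa_i'(-\dot{\bar R}_i)$. Almost everywhere $u_i$ equals $\hat u_i$ or $-\dot{\bar R}_i$, so concavity gives
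$$\kappa_i(\hat u_i)-\kappa_i(u_i)\le\sigma_i\dot e_i .$$
Now integrate $\int X_i\sigma_i\,de_i$ by parts. We have $|e_i|\le\delta$, the variation of $\sigma_i$ is uniformly bounded, and the martingale term has mean zero. ∎

**Lemma 3.3.** *Let $y\in\mathcal D_0$, let $u$ be any control, and put $\varepsilon=\max_{i,s}\operatorname{dist}(Y_i(s),[0,\bar y_i])$. Then $J(u)\le V(0,y)+C\,\mathbb E[\Theta\varepsilon]$.*

*Proof.* Let $\hat R$ be the path of $u$ and let $s_k=kh$ be a fine grid of $[0,T]$. Let $\alpha_k$ be the least $\alpha\in[0,1]$ such that $(1-\alpha)\hat R(s_j)+\alpha R^\circ(s_j)\in\mathcal D_{s_j}$ for all $j\le k$. This sequence is adapted and nondecreasing. It is at most $\varepsilon/\eta$, because the mixture with $\alpha=\varepsilon/(\varepsilon+\eta)$ is feasible. Put
$$\theta_k=1-(1-\alpha_k)(1-2Lh/\eta),\qquad \xi_k=\theta_k\,(R^\circ-\hat R)(s_k),\qquad\xi_{-1}=0 .$$
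By convexity, some path from $\hat R(s_k)+\xi_k$ satisfies (1) with margin $2Lh$ up to time $T$. On $[s_k,s_{k+1}]$ the path $\hat R+\xi_k$ stays within $Lh$ of it. So $\hat R+\xi_k$ satisfies (1) there and ends in $\mathcal D_{s_{k+1}}$.

Concatenate these pieces and remove the jumps by Lemma 3.2, starting with the last. The result is an admissible path from $y$. The total loss is at most
$$C\,\mathbb E\Big[\Theta\sum_k|\xi_k-\xi_{k-1}|_\infty\Big]\le C'\,\mathbb E\big[\Theta\max_k\theta_k\big]\le C''\,\mathbb E[\Theta(\varepsilon+h)].$$
Let $h\to0$. ∎

A *water value* for an admissible control $u$ is a càdlàg process $p=M+\lambda$ in $\mathbb R^n$ with $p(T)=0$. Here $M$ is a uniformly integrable martingale, $\lambda$ is adapted with integrable variation and $\lambda(0)=0$, and we require:

- **(W1)** $\lambda_i$ increases only on $\{Y_i=\bar y_i\}$ and decreases only on $\{Y_i=0\}$.
- **(W2)** Almost everywhere, $u_i$ maximizes $a\mapsto X_i\kappa_i(a)-q_ia$ on $I_i$, where $q_i=p_i-p_{i+1}$ and $p_{n+1}=0$.

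**Proposition 3.4.** *If $y\in\operatorname{int}\mathcal D_0$ and $u$ is optimal, then every supergradient $\pi$ of $V(0,\cdot)$ at $y$ equals $p(0)$ for some water value for $u$. Conversely, if an admissible $u$ has a water value $p$, then $u$ is optimal and $p(0)$ is a supergradient.*

*Proof.* On $L^1(\Theta\,d\mathbb P;C([0,T];\mathbb R^n))$ define the concave function
$$\Psi(\xi)=\sup\{J(u')-\pi\cdot(y'-y):\ y'\in\mathcal D_0,\ Y^{y',u'}+\xi\in K\text{ on }[0,T]\text{ a.s.}\}.$$
Then $\Psi(0)=V(0,y)$, and $\Psi(\xi)\le\Psi(0)+C\|\xi\|$ by Lemma 3.3. By Hahn–Banach, $\Psi$ has a continuous supergradient at $0$. It has the form $\xi\mapsto-\mathbb E\int\xi\cdot d\mu$, for a random vector measure $\mu$ of total variation at most $C\Theta$ [5]. Hence, for every continuous $K$-valued process $Z$, adapted or not,
$$J(u')-\pi\cdot(y'-y)+\mathbb E\int(Z-Y^{y',u'})\cdot d\mu\le J(u).\tag{2}$$

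Taking $(y',u')=(y,u)$ shows that $\mu_i^+$ is carried by $\{Y_i=\bar y_i\}$ and $\mu_i^-$ by $\{Y_i=0\}$. In particular $\mu(\{0\})=0$.

Next take $Z=Y$, and let $p$ be the optional projection of $s\mapsto-\mu((s,T])$. Varying $y'$ in (2) gives $p(0)=\pi$. Varying $u'$ gives, by Fubini,
$$J(u')-J(u)\le\mathbb E\int q\cdot(u'-u)\,ds,$$
which is (W2). Finally, $p=M+\lambda$ with $\lambda$ the dual optional projection of $\mu$ [4, Chapter VI]. Since the contact sets are optional, (W1) holds.

For the converse, let $u'$ be admissible from $y'$. By (W2) and integration by parts,
$$J(u')-J(u)\le p(0)\cdot(y'-y)+\mathbb E\int(Y'-Y)\cdot d\lambda,$$
and the last term is nonpositive by (W1). ∎

## 4. Comparison of two water values

In this section and the next, $y$ is a kink and $R$ is an optimal path from $y$. Choose water values $p,p'$ for this path with $p(0)\ne p'(0)$, and put $d=q'-q$. Then $d(0)\ne0$ and $d(T)=0$, and the values of $d$ at stopping times are uniformly integrable.

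A *line* of dam $i$ is a function $\ell(s)=c+a(T-s)$ with $a\in A_i$. Dam $0$ is given only the line $\ell_0=0$. Lines $\ell,\ell'$ of dams $i<j$ are *linked at $s$* if
$$f=\ell'-\ell-(S_{i+1}+\dots+S_j)$$
satisfies $f(s)\in C_{ij}$, and either $f'(s)=0$ or $s=T$. They are *linked* if this holds for some $s$. Since $f'\in G_{ij}$,
$$\ell,\ell'\text{ linked}\quad\Longrightarrow\quad\ell'(T)-\ell(T)\in\Lambda.\tag{3}$$
If they are not linked, then by analyticity $f$ takes values in $C_{ij}$ only finitely often.

A *run* of dam $i$ is a maximal open interval on which $d_i\neq0$.

**Lemma 4.1.** *Almost surely the following hold.*

*(i) On each run of dam $i$, the function $R_i$ is a line.*

*(ii) Let $s\in(0,T]$. If $\Delta d_i(s)\ne0$, then $R_i$ has a tangent at $s$, which is a line of dam $i$. The dams with $\Delta d_i(s)\ne0$ split into groups whose tangents are pairwise linked at $s$. In each group, either $\sum\Delta d_i(s)=0$ or all the tangents are linked to $\ell_0$ at $s$.*

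*Proof.* Fix $s\in(0,T)$. Let $w^-$ and $w^+$ be any limit points, as $h\downarrow 0$, of the averages of $u$ over $[s-h,s]$ and $[s,s+h]$. By (W2), Jensen's inequality and continuity of $X$, the point $w_i^\pm$ maximizes $X_i(s)\kappa_i(a)-q_i(s\pm)a$. Therefore
$$\Delta q_i\,(w_i^+-w_i^-)\le0 .$$
Put $m_i^\pm=\beta_i(s)+w^\pm_{i-1}-w_i^\pm$, the corresponding velocities of $Y_i$. By (W1) and admissibility, $\Delta p_i\,m_i^-\ge0\ge\Delta p_i\,m_i^+$. Summation by parts gives
$$\sum_i\Delta q_i\,(w_i^+-w_i^-)=\sum_i\big(\Delta p_i\,m_i^--\Delta p_i\,m_i^+\big).$$
The left side is nonpositive and the right side is nonnegative, so every term vanishes. The same holds for $p'$. This has two consequences.

First, if $p_k$ or $p_k'$ jumps at $s$, then $Y_k$ is at a bound at $s$ and has derivative zero there.

Second, both $w_i^-$ and $w_i^+$ are maximizers for each of the four numbers $q_i(s\pm)$, $q_i'(s\pm)$. Two distinct numbers have at most one common maximizer, and it lies in $A_i$. So unless the four numbers coincide, $R_i$ is differentiable at $s$ and $-\dot R_i(s)\in A_i$.

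Since $A_i$ is finite and derivatives have the intermediate value property, (i) follows. The tangents in (ii) exist by the same observation if $s<T$, and by (i) if $s=T$.

Finally put $\nu_k=\Delta(p_k'-p_k)(s)$, so that $\Delta d_i=\nu_i-\nu_{i+1}$. Join $k-1$ to $k$ whenever $\nu_k\ne0$. This splits $\{0,\dots,n\}$ into blocks. All reservoirs between two dams of one block are at a bound, with derivative zero if $s<T$. Hence the tangents in a block are linked at $s$. In a block not containing $0$, the sum of the $\Delta d_i$ telescopes to zero. ∎

Let $\tau_i(s)=\sup\{r<s:d_i(r)=0\}$, with $\sup\emptyset=0$. Given bounded predictable processes $\alpha_i$, put
$$v_i(s)=\alpha_i(\tau_i(s)),\qquad v_0=0 .$$
The *weight* of a run of dam $i$ is the value of $\alpha_i$ at its left endpoint. If $\tau_i(s)<s$, then $v_i(s)$ is the weight of the run containing $(\tau_i(s),s)$. If $\Delta d_i(s)\ne0$, then $v_i(s)$ is the weight of a run lying on the tangent to $R_i$ at $s$.

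**Lemma 4.2.** *Let $\rho\le\rho'$ be stopping times. Suppose that almost surely, for $s\in(\rho,\rho']$:*

*(a) for each $i$, we have $v_i(s)=v_{i-1}(s)$ at all but countably many times with $Y_i(s)\in\{0,\bar y_i\}$;*

*(b) $v(s)\cdot\Delta d(s)=0$.*

*Then $\mathbb E[(v\cdot d)(\rho')]=\mathbb E[(v\cdot d)(\rho)]$.*

*Proof.* The balayage formula states that $v_i$ is predictable and
$$v_i(s)d_i(s)=\alpha_i(0)d_i(0)+\int_{(0,s]}v_i\,\mathrm d d_i .$$
It remains valid for the càdlàg process $d_i$. Indeed, for $\alpha_i=\mathbf 1_{[0,\sigma]}$ with $\sigma$ a stopping time, both sides equal $d_i$ stopped at $\inf\{r>\sigma:d_i(r)=0\}$. The monotone class theorem gives the general case.

Summing over $i$ yields
$$\mathrm d(v\cdot d)=\sum_i(v_i-v_{i-1})\,\mathrm d(p_i'-p_i).$$
On $(\rho,\rho']$ the continuous finite variation part vanishes by (a) and (W1), and the jumps vanish by (b). What remains is a local martingale of class (D), hence a martingale. ∎

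For one dam no weights are needed.

**Proposition 4.3.** *Let $n=1$ and let $y$ be a kink of $V(t,\cdot)$. There are $a\in A_1$ and $s\in(t,T]$, with $\beta_1(s)=a$ or $s=T$, such that under the constant control $a$ the level stays in $K$ on $[t,s]$ and is at a bound at time $s$.*

*Proof.* Let $\rho$ be the first zero of $d$. By Lemma 4.1(i), the control is a constant $a\in A_1$ on $(0,\rho)$. Suppose there is no time $s$ as stated. Then the level avoids the bounds on $(0,\rho)$, since any contact would be tangential. By Lemma 4.1(ii), $d$ does not jump at $\rho$. Thus $d(\cdot\wedge\rho)$ is a uniformly integrable martingale ending at $0$, which contradicts $d(0)\ne0$. ∎

## 5. Location of the kinks

With several dams, the multipliers may transfer part of $d$ from one dam to another. We choose weights for which these transfers cancel.

**Theorem 5.1.** *Under (A1)–(A4), for every $n$, every kink of $V(t,\cdot)$ is $\Gamma$-resonant.*

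*Proof.* Suppose that the kink $y$ is not $\Gamma$-resonant, and choose $m$ with $d_m(0)\ne0$.

*Step 1: colours.* The *class* of a run on the line $\ell$ is the coset $\ell(T)+\Gamma$. We give dam $0$ the single run $(0,T)$, of class $\Gamma$. The *birth time* $b(\mathfrak c)$ of a class is the infimum of the left endpoints of its runs.

Let $\Gamma_s$ be the group generated by $\Gamma$, the numbers $S_i(s)$, and the numbers $a(T-s)$ with $a\in\bigcup_iA_i$. Let $\mathfrak c_0$ be the class of the run of dam $m$ starting at $0$. A class $\mathfrak c$ is *red* if there is a finite sequence $\mathfrak c_0,\mathfrak c_1,\dots,\mathfrak c_k=\mathfrak c$ with strictly increasing birth times and
$$\mathfrak c_l\equiv\mathfrak c_{l-1}\pmod{\Gamma_{b(\mathfrak c_l)}},\qquad 1\le l\le k .$$
The only red class born at time $0$ is $\mathfrak c_0$. By nonresonance, runs of different dams starting at $0$ have different classes. In particular the class $\Gamma$ is not red.

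Define
$$\chi_i(s)=\mathbf 1\{R_i(s)\in\mathfrak c+\Gamma_s\text{ for some red }\mathfrak c\text{ with }b(\mathfrak c)<s\}.$$
The line and colour of a run containing a rational time $r$ are $\mathcal F_r$-measurable. A class is born before $s$ exactly when one of its runs contains a rational $r<s$. Hence $\chi_i$ is predictable.

If reservoir $i$ is at a bound at time $s$, then $R_i(s)-R_{i-1}(s)\in\Gamma_s$ by (1). Therefore
$$\chi_i(s)=\chi_{i-1}(s)\qquad\text{whenever }Y_i(s)\in\{0,\bar y_i\}.\tag{4}$$

*Step 2: exceptional times.* Let $\mathcal N$ be the set of times $s$ at which two distinct classes born before $s$ are congruent modulo $\Gamma_s$. Such a time solves one of countably many equations $\varphi(s)=c$, where $c\ne0$ and $\varphi$ is an integer combination of the functions $S_i$ and $a(T-\cdot)$.

Since $\varphi$ is analytic and $\varphi(T)=0$, each equation has finitely many solutions. The equation is known at some rational time before $s$. So $\mathcal N$ is a countable union of graphs of stopping times.

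We claim that if $s\notin\mathcal N\cup\{0\}$ lies in the closure of a run of dam $i$ of class $\mathfrak c$, then
$$\chi_i(s)=\mathbf 1\{\mathfrak c\text{ is red}\}.\tag{5}$$
Indeed, $R_i(s)\in\mathfrak c+\Gamma_s$ and $b(\mathfrak c)\le s$. If $b(\mathfrak c)=s$, then (5) is the definition of red. If $b(\mathfrak c)<s$, then $\mathfrak c$ is the only class born before $s$ that is congruent to $R_i(s)$ modulo $\Gamma_s$.

*Step 3: conservation.* Put $\alpha_i=\chi_i$ outside $\mathcal N\cup\{0\}$. On that set, let $\alpha_i(s)$ indicate that a red run of dam $i$ starts at $s$. By right-continuity of the filtration, $\alpha_i$ is optional and hence predictable.

By (5), red runs have weight $1$ and all other runs have weight $0$. Moreover $v_i=\chi_i$ outside $\mathcal N\cup\{0\}$, also for $i=0$. Thus (4) gives condition (a) of Lemma 4.2. By (3), linked lines have the same class, so Lemma 4.1(ii) gives condition (b).

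Applying Lemma 4.2 on $[0,T]$ yields $d_m(0)=(v\cdot d)(0)=0$, a contradiction. ∎

**Corollary 5.2.** *Suppose in addition that the inflows are constant and that all capacities are integer multiples of some $h>0$. Then $V(t,\cdot)$ is $C^1$ on $\operatorname{int}\mathcal D_t$ outside finitely many hyperplanes, which do not depend on the prices.*

*Proof.* Here $\Gamma\subset h\mathbb Z$ and $K$ is bounded. A differentiable concave function on an open set is $C^1$. ∎

In general $\Gamma$ is dense, but for two dams only a finite part of it matters. Let $\Gamma^{(N)}$ be the finite set of sums of at most $N$ elements of $\Lambda\cup(-\Lambda)$.

**Theorem 5.3.** *Let $n=2$ and assume (A1)–(A4). Put $P=|A_1|+|A_2|$, let $\delta$ be the least positive element of $\Gamma^{(P)}$, and put*
$$N=2+P\,(1+LT/\delta).$$
*Then every kink of $V(t,\cdot)$ is $\Gamma^{(N)}$-resonant. In particular, $V(t,\cdot)$ is $C^1$ on $\operatorname{int}\mathcal D_t$ outside finitely many lines of the form $y_1=c$, $y_2=c$ or $y_1+y_2=c$, which do not depend on the prices.*

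*Proof.* For a line $\ell$, let $|\ell|$ be the least number of links needed to join it to $\ell_0$. The set $\mathcal G=\{\ell:|\ell|<\infty\}$ is countable by (3). We follow the runs of the two dams alternately.

*Step 1: one stage.* Let $\rho$ be a stopping time, let $i\in\{1,2\}$ and put $j=3-i$. We work on an $\mathcal F_\rho$-event on which $d_i(\rho)\ne0$, and either $\rho=0$ or $d_j(\rho)=0$. Until the next zero $\rho'$ of $d_i$, the function $R_i$ follows an $\mathcal F_\rho$-measurable line $\ell$. Assume $|\ell|>2$.

Let $\mathcal L$ be the finite set of lines of dam $j$ linked to $\ell$. We consider two families of curves for $R_j$.

- The *red* curves are the lines of $\mathcal L$, and the two curves on which reservoir $2$ is at a bound when $R_i=\ell$.
- The *blue* curves are the lines of dam $j$ in $\mathcal G\setminus\mathcal L$ and, if $j=1$, the two curves on which reservoir $1$ is at a bound.

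No curve is both red and blue. A line that coincides with a contact curve of reservoir $2$ belongs to $\mathcal L$. A red curve that coincides with a contact curve of reservoir $1$ would give $|\ell|\le2$.

By analyticity, red and blue curves therefore meet at only countably many times, all known at $\rho$. Let $\mathcal N$ consist of those times that follow $\rho$, together with $\rho$ itself.

Take $\alpha_i=1$. For $s\ge\rho$ outside $\mathcal N$, let $\alpha_j(s)$ indicate that $R_j(s)$ lies on a red curve. On $\mathcal N$, let it indicate that a run on a line of $\mathcal L$ starts at $s$. Runs of dam $j$ starting in $[\rho,\rho']$ then have weight $1$ on lines of $\mathcal L$, and weight $0$ on lines of $\mathcal G\setminus\mathcal L$. Since $|\ell|>2$, the latter include all lines linked to $\ell_0$.

We check condition (a) of Lemma 4.2. Consider a contact time $s$ of reservoir $2$. If $\tau_j(s)=s\notin\mathcal N$, then $v_j(s)=1$. If $\tau_j(s)<s$, the corresponding run either lies on a line of $\mathcal L$ or has only finitely many such contacts. So $v_j=1=v_i$ at all but countably many contact times.

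If $j=1$, the same argument with blue curves gives $v_1=0$ at all but countably many contacts of reservoir $1$. If $i=1$, reservoir $1$ has only finitely many contacts, because $\ell$ is not linked to $\ell_0$.

For condition (b) we use Lemma 4.1(ii). If $\Delta d_i\ne0$, then $\Delta d_j=-\Delta d_i$ and the tangent to $R_j$ lies in $\mathcal L$. If only $d_j$ jumps, its tangent is linked to $\ell_0$. In both cases $v\cdot\Delta d=0$.

Thus the expectation of $v\cdot d$ is conserved from $\rho$ to $\rho'$. If its final value is nonzero, that value equals $d_j(\rho')$, and dam $j$ is then on a line that is either linked to $\ell$ or outside $\mathcal G$.

*Step 2: iteration.* Start at $\rho_0=0$ with a dam for which $d_i(0)\ne0$, and let $\ell^0$ be its line. If $|\ell^0|\le2$, or if the other dam has an initial run on a line linked to $\ell^0$, the theorem follows from (3). Otherwise $(v\cdot d)(0)=d_i(0)\ne0$.

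Repeat Step 1 with the roles of the dams exchanged, obtaining times $\rho_0<\rho_1<\cdots$ and lines $\ell^0,\ell^1,\dots$. Stop when the value of $v\cdot d$ at the end of a stage is zero, or when $|\ell^k|\le2$.

If the procedure never stops, each of $d_1,d_2$ vanishes at infinitely many of the times $\rho_k$. Both then have left limit zero at $\lim\rho_k$, so the conserved quantity tends to zero. By uniform integrability, the procedure must therefore stop with positive probability at a line with $|\ell^k|\le2$.

Fix such an outcome. Backward induction, using the last assertion of Step 1, shows that $\ell^0,\dots,\ell^k$ all lie in $\mathcal G$ and that consecutive ones are linked.

*Step 3: length of the chain.* Erase loops, so that the lines are distinct and are still visited in the same order. Among any $P+1$ consecutive lines, two belong to the same dam and have the same slope. By (3) they are at distance at least $\delta$, so passing from one to the other takes time at least $\delta/L$.

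The chain therefore has fewer than $P(1+LT/\delta)$ links. Hence $\ell^0(T)\in\Gamma^{(N)}$, which is the asserted resonance. ∎

## 6. Three dams: a dense set of kinks

Theorem 5.3 does not extend to three dams. While two dams wait, the third can move, and random prices can use this freedom to imitate the Euclidean algorithm.

**Theorem 6.1.** *There are a cascade of three dams with $\kappa_i(u)=u$ and three prices $X_1,X_2,X_3$, satisfying (A1)–(A4), such that the kinks of $V(0,\cdot)$ are dense in a nonempty open set.*

*Proof. Step 1: the plant.* Let $\delta_k=((\sqrt5-1)/2)^k$, so that $\delta_{k-2}=\delta_{k-1}+\delta_k$, and let $E=\{0,\pm\delta_1,\pm1\}$. Take $T=7$, $\bar y_i=100$ and $I_i=[0,\bar u]$ with $\bar u$ large. Choose a polynomial $H$ and $h\in(0,1/2)$ such that:

- $-3\le H\le1$ on $[0,7]$, $H\le-2$ on $[0,5]$, and $|H'|\le1$ on $[0,2]$;
- for each $a\in E$ there is $s_a\in(5,6)$ with $H(s_a)=a$ and $H\le a$ on $[0,s_a+h]$.

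To obtain $H$, take a smooth function with five successively higher nondegenerate maxima and with the inequalities strict elsewhere. Then approximate it in $C^2$, interpolating values and first derivatives at the maxima.

Let $\beta=(0,-H',H')$. We use coordinates $z$, with $\dot z=u$, defined by
$$Y_1=50-z_1,\qquad Y_2=z_1-z_2-H,\qquad Y_3=100-(z_3-z_2-H).$$
The constant path $z=(2,0,2)$ gives (A4). Initial points are taken in the open set $O=\{0<z_3<z_1<z_2<1\}$.

*Step 2: a random procedure.* At each step two dams are *held*, with coordinates at distance $g$. The third dam moves up to distance $\sigma(g)$ above the lower held dam, where
$$\sigma(g)=\begin{cases}\delta_k&\text{if }\delta_{k+1}<g<\delta_k,\\ \delta_{k-2}&\text{if }g=\delta_k,\ k\ge2,\\ g&\text{if }g\in\{0,\delta_1,1\}.\end{cases}$$
A fair coin then decides which held dam it replaces. The new distance is $\sigma(g)$ or $\sigma(g)-g$. We start by holding dams $1$ and $2$, at distance $x=z_2-z_1$. We stop when $g\in\{0,\delta_1,1\}$ and dam $2$ is held.

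Let $\mathcal X$ be the countable set of $x\in(0,1)$ whose iterates under $g\mapsto\sigma(g)-g$ reach some $\delta_k$. This set is dense. Indeed, on an interval avoiding $\mathcal X$, the $m$-th iterate would be an isometry into $(0,\delta_{2m})$ for every $m$.

For $x\in\mathcal X$ the procedure has a finite tree of outcomes. Along each branch, the values of $\sigma$ first decrease strictly and then increase strictly within $\{\delta_k\}$, apart from at most one final value. Their sum is thus less than $7$. Each move has length at most the previous value of $\sigma$ (initially $1$) plus the current one. So the total movement is at most $15$. The three coordinates always stay within distance $1$ of each other.

Attach to a held pair $\{i,j\}$ a vector $c(\mathbf e_i-\mathbf e_j)$, starting with $\mathbf e_1-\mathbf e_2$. When dam $k$ replaces $j$, the vector becomes $2c(\mathbf e_i-\mathbf e_k)$. When it replaces $i$, the vector becomes $2c(\mathbf e_k-\mathbf e_j)$. These vectors form a martingale. The final one is $c(\mathbf e_i-\mathbf e_2)$, with $i\in\{1,3\}$ and $a:=z_i-z_2\in E$. From now on $c,i,a$ denote these final random values.

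*Step 3: a price for each $x\in\mathcal X$.* Consider the following control, in which all flows not mentioned are zero.

1. During $[3,4]$, carry out the procedure. Give each move a time slot equal to its length bound divided by $30$. Between moves, wait and read the coin from the sign of the Brownian increment over the waiting interval.
2. During $[4,5]$, dam $4-i$ releases $3$ units.
3. From time $s_a+h$, dam $i$ releases $3$ units at rate $\bar u$.
4. On a short final interval, all levels decrease linearly to zero.

This control is admissible when $\bar u$ is large, uniformly in $x$ and in the initial point. At time $s_a$, reservoir $2$ is empty if $i=1$, and reservoir $3$ is full if $i=3$.

Choose $\varepsilon>0$ with $\varepsilon|c|\le1$ in all outcomes, and for $s<T$ put
$$q^\pm(s)=(3,3,3)-\mathbf 1_{\{s<s_a\}}\,\mathbb E\big[(1\pm\varepsilon c)(\mathbf e_i-\mathbf e_2)\,\big|\,\mathcal F_s\big],\qquad q^\pm(T)=0 .$$
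Before $T$ all components lie in $[1,5]$. The corresponding processes $p^\pm$ satisfy (W1). Indeed, at $s_a$ either $p_2$ decreases with reservoir $2$ empty, or $p_3$ increases with reservoir $3$ full. At $T$ all components decrease and all reservoirs are empty.

Define continuous prices $X^x$ as follows. Let $X_j^x$ equal $1$ on $[0,2]$, be affine on $[2,3]$, and equal $\min(q_j^+,q_j^-)$ on $[3,4]$. After time $4$ the price of dam $4-i$ stays at $3$. The other two prices fall linearly to $1$ on $[4,5]$, stay there until $s_a$, rise linearly to $3$ on $[s_a,s_a+h]$, and then stay at $3$.

Before $T$ we have $X_j^x\le q_j^\pm$, with equality whenever $u_j>0$. During the procedure this holds because $q^+-q^-$ is supported on the held pair. So (W2) holds for both $q^+$ and $q^-$, and
$$q^+(0)-q^-(0)=-2\varepsilon(\mathbf e_1-\mathbf e_2)\ne0 .$$
By Proposition 3.4, the value function $V^x$ for the prices $X^x$ has a kink at every point of $O$ with $z_2-z_1=x$.

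*Step 4: one price for all $x$.* Use the Brownian motion at time $1$ to draw $x\in\mathcal X$, and let $X=X^x$. Choose the probabilities $w_x>0$ so that (A2) holds.

Each $X^x$ depends only on the Brownian increments after time $2$. Averaging a control over the earlier increments, conditionally on $x$, preserves admissibility and payoff. Hence $V\le\sum_xw_xV^x$. For the same reason, each $X^x$ has an optimal control that depends only on the later increments.

Such a control is deterministic on $[0,2]$, where the prices are constant. We may replace it there by waiting until time $1$ and then moving at constant speed to the same point $z(2)$. For initial points in $O$ this is admissible, since the idle path stays at distance at least $1$ from the bounds and $|H'|\le1$. The modified controls can be combined into one adapted control.

Thus $V=\sum_xw_xV^x$ on $O$. A sum of concave functions has a kink wherever one of its terms does. ∎

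The inflows in this example can be made positive. Adding a constant $C$ to each $\beta_i$ and shifting $I_i$ by $iC$ changes $V$ only by a constant.

## 7. The single dam test case

Consider the test of [12]: $T=\bar y=1$, $\beta(s)=2\sin(\pi s)+\frac12$, $I=[0,2]$ and $\kappa(u)=u$. Here $\mathcal D_0=[0,1]$. The function $F(s)=\int_0^s(2-\beta)$ is nonnegative. It has a local maximum at $s^\circ=\frac1\pi\arcsin\frac34<0.27$ and a local minimum at $1-s^\circ$. Put
$$y^\circ=F(s^\circ)\approx0.1894,\qquad y^*=F(1)=\frac32-\frac4\pi\approx0.2268 .$$

**Proposition 7.1.** *For every price satisfying (A2), the only possible kinks of $V(0,\cdot)$ are $y^\circ$ and $y^*$. Moreover:*

*(i) $y^*$ is a kink for every strictly positive price;*

*(ii) $y^\circ$ is not a kink for a geometric Brownian price with drift $b\ge0$;*

*(iii) $y^\circ$ is a kink for $dX=(5-X)\,ds+0.1X\,dB$ with $X(0)>6$.*

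*Proof.* Apply Proposition 4.3. The control $a=0$ is excluded because $\beta>0$ and $\int_0^1\beta>1$. For $a=2$ we need $y=F(s)=\max_{[0,s]}F$, with $F'(s)=0$ or $s=1$. This leaves $y^\circ$ and $y^*$.

Let $D(s)=\int_0^s(2-u)$ be the withheld volume. Truncating $D$ at $(y^*-y)^+$ preserves admissibility, does not lower the payoff, and makes the upper bound irrelevant. Thus
$$V(0,y)=2\,\mathbb E\int_0^1X\,ds-Q(y),\qquad Q(y)=\min\Big\{\mathbb E\int X\,dD:\ D\ge F-y,\ D(1)=(y^*-y)^+\Big\}.$$

(i) We have $Q=0$ on $[y^*,1]$, while $Q(y)\ge(y^*-y)\,\mathbb E[\min X]$ for $y<y^*$.

(ii) Since $X$ is a submartingale, it is optimal to withhold as early as possible. For $y<y^*$ the choice $D(s)=\min(2s,y^*-y)$ is admissible. So $Q(y)=X(0)\int_0^{y^*-y}e^{br/2}\,dr$, which is smooth.

(iii) For small $\varepsilon>0$, let $D$ be the average of minimizers at $y^\circ-\varepsilon$ and $y^\circ+\varepsilon$. It is admissible at $y^\circ$, with $D(s^\circ)\ge\varepsilon/2$ and $D(1)<0.04$. Put $\tau=s^\circ\wedge\inf\{s:X(s)\le6\}$.

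Postpone all withholding done before $\tau$ to the interval $[0.9,0.95]$, where there is enough spare capacity. The result is admissible because $F\le y^\circ$ on $[0,0.95]$. The drift of $X$ is at most $5$, so the postponed volume costs at most
$$\mathbb E\big[(X(0.9)+0.25)D(\tau)\big]=\mathbb E\int_0^\tau\big(\mathbb E[X(0.9)\mid\mathcal F_s]+0.25\big)\,dD(s).$$
For $s\le\tau$,
$$X(s)-\mathbb E[X(0.9)\mid\mathcal F_s]=(X(s)-5)(1-e^{s-0.9})\ge0.46 .$$
Postponing therefore saves at least $0.2\,\mathbb E[D(\tau)]$, and
$$Q(y^\circ-\varepsilon)+Q(y^\circ+\varepsilon)-2Q(y^\circ)\ge0.2\,\varepsilon\,\mathbb P(\tau=s^\circ).$$
This probability is positive by the support theorem, so $Q$ is not differentiable at $y^\circ$. ∎

The change of slope reported in [12] thus consists of one kink common to all positive prices and, for some prices, a second kink just below it. Only the second comes from the loss of controllability. In the controllable case $I=[0,3]$, the proof of (i) gives a kink at $y=\int_t^1(3-\beta)$ whenever this number is less than $1$. At $t=0$ it equals $\frac52-\frac4\pi\approx1.227$, which lies outside the reservoir.
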